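# A Short Proof of Greenshtein's Comparison Theorem for Sequential Experiments

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Greenshtein showed that, given boundedly complete sufficient statistics, an experiment that is more informative at every fixed sample size is more informative in every sequential problem. We prove this by one short induction on the law of the actions.

## INTRODUCTION

A statistician may watch one of two streams of observations, $X_1,X_2,\ldots$ or $Y_1,Y_2,\ldots$, whose laws depend on the same unknown parameter. Suppose the first stream is preferable whenever the sample size is fixed in advance. It need not remain preferable when actions must be taken along the way, because an early action cannot be withdrawn when more data arrive.

For a single decision there are two classical ways to say that $X$ is preferable to $Y$. Bohnenblust, Shapley and Sherman compared the attainable risks, and Blackwell asked that $Y$ be reproducible from $X$ by randomization. The two agree by theorems of Blackwell [2] and Le Cam [11]. Greenshtein [5], [7] extended this equivalence to sequential problems, and de Oliveira [3] gave a short treatment of the extension. Related comparisons for normal signals and for discounted losses are in [14] and [15].

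Our subject is the main theorem of Greenshtein's report [5, Theorem 4.1]: fixed sample comparisons do settle the sequential comparison if each $(X_1,\ldots,X_n)$ has a boundedly complete sufficient statistic $S_n$. The only general proof we know is his. It shows that the fixed sample randomizations form a "compatible" sequence, and assembles them into a simulation of the $Y$ process by a calculation with the joint law of $S_{n-1}$ and $S_n$. Our numbering and comments refer to the report; we have not examined the full text of the journal version [7].

From that proof we keep the use of Le Cam's criterion and the idea of conditioning a fixed sample randomization on the past. The change is to apply completeness to the actions the statistician has actually taken. If these have the right law, they automatically have the right joint law with $S_n$, however they were produced. No relation between different sample sizes is then needed.

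The tools are old. Lemma 2 below is the uniqueness argument of Lehmann and Scheffé [13], which is applied to kernels in [5] and [9]. Averaging a decision rule over an unobserved history is a device of Bahadur [1] and of Derman and Strauch [4].

Section 1 describes sequential procedures. Section 2 gives the definitions and the three nonsequential facts we use. Section 3 has two motivating examples, and Section 4 the theorem and its proof. Section 5 treats exponential families, and shows that the other principal result of [5], a factorization theorem, is false as stated there.

## Section 1: Sequential Procedures and Their Risks

Let $\{X_n\}$ be a sequence of length $m\le\infty$ with law $F_\theta$, $\theta\in\Theta$. Write $X_{(n)}=(X_1,\ldots,X_n)$, and let $F^n_\theta$ be its law. At stage $n=0,1,\ldots$ an action $a_n$ is chosen from a measurable space $K_n$. Write $a_{(n)}=(a_0,\ldots,a_n)$. Products carry the product $\sigma$ algebra. A *kernel* always means a Markov kernel that does not depend on $\theta$.

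**Definition 1:** A sequential procedure $\Delta=\{\delta_n\}$ consists of a probability $\delta_0$ on $K_0$ and kernels $\delta_n(da_n|x_{(n)},a_{(n-1)})$, $n\ge1$.

The joint law of the observations and the actions is
$$F_\theta(dx)\,\delta_0(da_0)\,\delta_1(da_1|x_{(1)},a_{(0)})\,\delta_2(da_2|x_{(2)},a_{(1)})\cdots .$$
Its marginal on the action sequences is denoted $\mu_{\theta\Delta}$.

**Definition 2:** Given a measurable set $A\subseteq\prod K_n$ of permitted sequences, $\Delta$ is available if $\mu_{\theta\Delta}(A)=1$ for all $\theta$. Given a loss $L(\theta,\cdot)$, measurable and bounded below, the risk is $R(\theta,\Delta)=\int L(\theta,\cdot)\,d\mu_{\theta\Delta}$.

Availability and risk thus depend on a procedure only through the laws $\mu_{\theta\Delta}$.

## Section 2

**Definition 1:** An experiment $X$ is sufficient for an experiment $Y$, written $X\supseteq Y$, if in every one stage decision problem each procedure based on $Y$ is matched by one based on $X$ whose risk is no larger at any $\theta$. We write $X\approx Y$ when the relation holds both ways. The same requirement for all sequential problems and available procedures defines $\{X_n\}\supseteq_{\rm seq}\{Y_n\}$.

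**Definition 2:** A statistic $S=S(X)$ is sufficient if, for each bounded measurable $\varphi$, $E_\theta(\varphi(X)|S)$ has a version $h(S)$ free of $\theta$. It is boundedly complete if every bounded measurable $h$ with $E_\theta h(S)=0$ for all $\theta$ satisfies $h(S)=0$ almost surely for all $\theta$.

An experiment is *dominated* if all its laws have densities with respect to one $\sigma$-finite measure. A variable is *Borelian* if it takes values in a standard Borel space. We use three classical facts.

(a) (Le Cam [11]; see also [16].) Let $X\sim F_\theta$ be dominated and $Y\sim G_\theta$ Borelian. Then $X\supseteq Y$ if and only if some kernel $T$ satisfies $G_\theta=\int T(\cdot|x)F_\theta(dx)$ for all $\theta$.

(b) (Halmos and Savage [8].) If $X\sim F_\theta$ is dominated and $S$ is sufficient, there are a probability $\lambda$ and measurable functions $f_\theta$ with $F_\theta(dx)=f_\theta(S(x))\lambda(dx)$ for all $\theta$.

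(c) ([10, Theorem 6.3].) Under any one probability measure, a Borelian variable has a regular conditional distribution given any other random element.

## Section 3

The first example shows that fixed sample comparisons alone are not enough. The second suggests the proof. Neither is used later.

**Example 1:** Let $\theta\in\{0,1\}$ and let $C$ be a fair coin. Put $W=\theta$ on heads and $W=*$ on tails. Take $(X_1,X_2)=(0,W)$ and $(Y_1,Y_2)=(C,W)$. Then $X_1\supseteq Y_1$ because $C$ is pure noise, and $X_{(2)}\supseteq Y_{(2)}$ because $W$ determines $C$.

At stage 1 the statistician accepts or declines a bet, and at stage 2 guesses $\theta$. Declining costs 0. After accepting, a right guess costs $-1$ and a wrong one costs 3. The observer of $Y$ accepts on heads and has risk $-\frac12$ for both $\theta$. The observer of $X$ must accept blindly, and then errs with probability at least $\frac14$ on average over $\theta$. That observer's average risk is at least 0, so sequential sufficiency fails.

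**Example 2:** The following pair is from [5]. Let $X_1\sim N(\theta,1)$ and $X_2\sim N(\theta,2)$ be independent, and let $(Y_1,Y_2)$ have the law of $(X_2,X_1)$. The sufficient statistics $S_2=X_1+X_2/2$ and $Y_1/2+Y_2$ have the same law.

Imitate $Y_1$ by $a_1=X_1+Z$, with $Z$ an independent standard normal. At stage 2 ask which $Y$ history would explain both $a_1$ and $S_2$. The answer is $(a_1,\,S_2-a_1/2)$, and its mean and covariance show that it has the law of $(Y_1,Y_2)$.

## Section 4

Let $\{X_n\}$ and $\{Y_n\}$ be sequential experiments of length $m\le\infty$, and let $S_n$ be a sufficient statistic for $X_{(n)}$. Assume that each $X_{(n)}$ is dominated and each $Y_{(n)}$ is Borelian. These are the conditions of Theorems 2.1 and 2.1a of [5], on which the proof there rests. The parameter set and the action spaces are arbitrary, and no independence is assumed.

**Theorem 1** (Greenshtein)**:** Let every $S_n$ be boundedly complete. Then
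$$\{S_n\}\supseteq_{\rm seq}\{Y_n\}\quad\Longleftrightarrow\quad S_n\supseteq Y_{(n)}\ \text{ for all } n .$$

The proof uses two lemmas about a single dominated experiment $X\sim F_\theta$ with a sufficient statistic $S$.

**Lemma 1:** Let $(U,V)$ be drawn from $X$ by a kernel, with $V$ Borelian. Then $V$ has a conditional distribution $\rho(dv|s,u)$ given $(S,U)$ that is free of $\theta$.

**Proof:** Take $\lambda$ and $f_\theta$ from (b). When $X\sim\lambda$, write the law of $(S,U,V)$ as $\pi(ds,du)\rho(dv|s,u)$, by (c). When $X\sim F_\theta$, that law becomes $f_\theta(s)\pi(ds,du)\rho(dv|s,u)$. □

**Lemma 2:** Let $S$ be boundedly complete, and let $U$ and $U'$ be drawn from $X$ by kernels $M$ and $M'$. If $U$ and $U'$ have the same law for every $\theta$, then so do $(S,U)$ and $(S,U')$.

**Proof:** Fix a measurable set $B$ and put $\varphi=M(B|X)-M'(B|X)$. Then $E(\varphi|S)$ is bounded, is free of $\theta$, and has mean zero for every $\theta$, so it vanishes almost surely. Hence $E_\theta[1_C(S)\varphi]=0$ for every measurable $C$. This says that the two joint laws agree on all rectangles $C\times B$. □

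**Proof of Theorem 1:** ($\Leftarrow$) Let $\Delta=\{\delta_n\}$ be a procedure based on $\{Y_n\}$. We construct a procedure $\Delta'$, with rules of the form $\delta'_n(da_n|s_n,a_{(n-1)})$, such that $\mu_{\theta\Delta'}=\mu_{\theta\Delta}$ for all $\theta$.

Put $\delta'_0=\delta_0$. Suppose $\delta'_0,\ldots,\delta'_{n-1}$ give $a_{(n-1)}$ the same law as $\Delta$ does, for every $\theta$. By (a), some kernel $T$ carries the law of $S_n$ to that of $Y_{(n)}$.

Consider a *rehearsal*: observe $s=S_n$, draw $y=y_{(n)}$ from $T(\cdot|s)$, and run $\delta_0,\ldots,\delta_{n-1}$ on $y$ to obtain $a=a_{(n-1)}$. Let $Q_\theta$ be the law of $(s,y,a)$. Under $Q_\theta$ the pair $(y,a)$ is distributed as $(Y_{(n)},a_{(n-1)})$ is under $\Delta$. By Lemma 1, $y$ has a conditional distribution $\rho(dy|s,a)$ under $Q_\theta$ that is free of $\theta$. Define the kernel
$$\delta'_n(\cdot|s,a)=\int\delta_n(\cdot|y,a)\,\rho(dy|s,a).\tag{1}$$

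The rehearsal and the rules $\delta'_0,\ldots,\delta'_{n-1}$ are two kernels that draw $a$ from $X_{(n)}$, and they give $a$ the same law for every $\theta$. By Lemma 2 they give $(S_n,a)$ the same law. Hence, under $\delta'_0,\ldots,\delta'_n$, the event $\{a_{(n-1)}\in B,\ a_n\in C\}$ has probability
$$\int 1_B(a)\,\delta'_n(C|s,a)\,dQ_\theta=\int 1_B(a)\,\delta_n(C|y,a)\,dQ_\theta ,$$
where the equality follows from (1). The right side is the probability of the same event under $\Delta$. This completes the induction.

The laws $\mu_{\theta\Delta'}$ and $\mu_{\theta\Delta}$ agree on every finite initial segment, so they are equal, also when $m=\infty$. Thus $\Delta'$ is available whenever $\Delta$ is, and has the same risk.

($\Rightarrow$) Fix $n$. Problems in which every action space but $K_n$ is a single point show that $X_{(n)}\supseteq Y_{(n)}$. By (a), a kernel draws from $X_{(n)}$ a variable $V$ with the law of $Y_{(n)}$ for every $\theta$. By Lemma 1 with $U$ constant, a kernel from $S_n$ does the same. So $S_n\supseteq Y_{(n)}$. □

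**Remark 1:** The last paragraph shows that $X_{(n)}\supseteq Y_{(n)}$ implies $S_n\supseteq Y_{(n)}$. Also, a procedure based on $\{S_n\}$ is a procedure based on $\{X_n\}$. The theorem therefore also reads: $\{X_n\}\supseteq_{\rm seq}\{Y_n\}$ if and only if $X_{(n)}\supseteq Y_{(n)}$ for all $n$. Taking for $\Delta$ the procedure $a_n=Y_n$ recovers the stage by stage simulation of $\{Y_n\}$ obtained in [5].

**Remark 2:** Three parts of the proof in [5] are no longer needed.

(i) *Compatibility.* The randomizations for different sample sizes are never compared. Each is used at one stage and then discarded.

(ii) *The joint law of consecutive statistics.* Lemma 4.2 of [5] factors the law of $(S_{n-1},S_n,Y_{(n-1)},Y_n)$, reverses the conditioning between $S_{n-1}$ and $S_n$, and integrates. The factorization takes the simulated past to be independent of $S_n$ given $S_{n-1}$. This is a transitivity property (see [1], [6]) and requires an argument of its own. In the induction step above, $S_{n-1}$ does not appear.

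(iii) *The sequential randomization criterion.* Theorem 2.1a of [5] is used there to pass from a simulation to decision procedures. Formula (1) is already a procedure in the sense of Section 1.

## Section 5

The chief application, due to Greenshtein, is to exponential families.

**Corollary 1:** In the setting of Section 4, let $\Theta\subseteq R^k$ have an interior point, and let each $S_n$ have a law of the form $\exp(\theta\cdot s-\Psi_n(\theta))\,\nu_n(ds)$. Then $\{X_n\}\supseteq_{\rm seq}\{Y_n\}$ if and only if $X_{(n)}\supseteq Y_{(n)}$ for all $n$.

**Proof:** Such a family is complete [12, Theorem 4.3.1], so Remark 1 of Section 4 applies. □

We close with the factorization theorem [5, Theorem 4.2], which plays no part above. It concerns independent $X_1,X_2$ and independent $Y_1,Y_2$ with $X_1\approx Y_2$ and $X_2\approx Y_1$. It asserts that $(X_1,X_2)\supseteq_{\rm seq}(Y_1,Y_2)$ holds exactly when $X_1\approx(Y_1,D)$ for some experiment $D$ independent of $Y_1$. Without a further hypothesis, such a $D$ need not exist.

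**Example 1:** Let $\Theta=\{0,1,2\}$, and let $\varepsilon_1,\varepsilon_2$ be independent and uniform on $\{0,1\}$. Put
$$X_1=\theta+\varepsilon_1,\qquad X_2=(\theta+\varepsilon_2)\bmod 3,\qquad Y_1=(\theta+\varepsilon_1)\bmod 3,\qquad Y_2=\theta+\varepsilon_2 .$$
The hypotheses on independence and equivalence hold. Moreover $Y_1$ is a function of $X_1$, and $Y_2$ is the one member of $\{X_1-1,X_1,X_1+1\}$ congruent to $X_2$ modulo 3. Hence $(X_1,X_2)\supseteq_{\rm seq}(Y_1,Y_2)$.

The affinity $\int\sqrt{dP_i\,dP_j}$ between two laws of an experiment is preserved by $\approx$, multiplies over independent experiments, and equals 1 exactly when $P_i=P_j$ (see [16]). For the pairs $(0,1),(1,2),(0,2)$, the affinities of $X_1$ are $\frac12,\frac12,0$ and those of $Y_1$ are $\frac12,\frac12,\frac12$. Those of $D$ would have to be $1,1,0$. The first two values make the three laws of $D$ equal, which contradicts the third.

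The argument in [5] obtains $D$ by conditioning on one value of $Y_1$. In this example no value of $Y_1$ is possible under every $\theta$.
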